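\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,bm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bom}{\bm{\omega}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Reweighted Method with Optimal Complexity\\ for Sparse Optimization on the Nonconvex $\ell_p$ Ball}
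\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of a smooth function over the nonconvex $\ell_p$ ball, $0<p<1$, by projections onto weighted $\ell_1$ balls. The main theorem of Wang, Yang and Jiang asserts that all cluster points of their method, IR1B, are stationary. We show that this can fail for a smooth strongly convex objective in three variables. We then change the weights by a closed-form rule and prove a stronger theorem. All cluster points of the new method are stationary, and $O(p^{-2}\varepsilon^{-2})$ iterations yield a feasible point at which the negative gradient is within $\varepsilon$ of the normal cone. The constant depends on neither the dimension nor the radius, and for fixed $p$ the bound is optimal among bounds with this uniformity. For tame objectives, including the least-squares and logistic losses, the whole sequence converges without any nondegeneracy assumption. Finally, for almost every linear perturbation of a $C^2$ objective, both the original and the new method converge linearly to a stationary point from every feasible start.
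\end{abstract}

{\small\textbf{\textit{Keywords---}} nonconvex $\ell_p$ ball, iterative reweighting, weighted $\ell_1$-ball projection, iteration complexity, Kurdyka--{\L}ojasiewicz property}

\section{Introduction}

A bound on the $\ell_p$ quasi-norm with $p\in(0,1)$ is a model of sparsity that lies between the $\ell_0$ and $\ell_1$ constraints. It is used in signal recovery, where it can reduce the number of measurements needed~\cite{ORS}. The feasible set is nonconvex and its defining function is not Lipschitz at any point with a zero component. Most of the standard theory of constrained optimization therefore breaks down at the sparse points that are of interest.

Projected gradient descent has a satisfactory theory on this set, including recovery guarantees~\cite{BR} and convergence of the whole sequence under the Kurdyka--{\L}ojasiewicz (KL) property~\cite{ABS}. However, each iteration calls for a global solution of a nonconvex projection problem, and numerical methods for that problem are a research subject in themselves~\cite{WLX,YWW}. Wang, Yang and Jiang~\cite{WYJ} avoid it. Their method IR1B projects the gradient step onto a weighted $\ell_1$ ball inside the $\ell_p$ ball. Its main guarantee~\cite[Theorem~4.9]{WYJ} is that every cluster point is first-order stationary. No rate is given, and the iterates are not shown to converge.

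Two related methods come with rates. The reweighted method of~\cite{YWW} treats the projection objective. Its $O(1/\sqrt{k})$ rate concerns residuals in which the $i$th optimality equation is multiplied by $x_i$, and its result on stabilization of the support assumes that the multipliers stay away from zero. The hybrid method of~\cite{WYD} takes Frank--Wolfe steps in the interior and reweighted steps on the boundary. The $O(\varepsilon^{-2})$ bound in~\cite[Theorem~3.6]{WYD} is stated for convex objectives, and its boundary residual leaves out the components that the step sets to zero. Neither measure is the distance from the negative gradient to the normal cone. The general results on convex inner approximations in~\cite{BP,WZZ} rest on regularity of the constraint functions that the $\ell_p$ quasi-norm lacks.

In this paper we first observe that the difficulty caused by small components is real. IR1B gives a moderate weight to a zero component but a huge weight to a tiny nonzero one, and this can trap the iterates at a nonstationary point. Our remedy is to share the constraint slack among all components that the gradient step would enlarge, and to linearize at the resulting point. Linearizing at a shifted point is an existing idea~\cite{YWW}. What is new is the choice of the shift and the main tool of the analysis. This tool turns an approximate normal of an inscribed $\ell_1$ ball into an exact normal of the $\ell_p$ ball at a nearby point, with a constant that depends only on $p$. It is modelled on the Br{\o}ndsted--Rockafellar theorem of convex analysis~\cite{BrR}.

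Our contributions are the following.
\begin{itemize}
\item[1.] We give a variant of IR1B that still uses one gradient and one weighted $\ell_1$-ball projection per iteration, and all of whose cluster points are stationary. If the objective $f$ has an $L$-Lipschitz gradient and constrained minimum $\underline f$, the method produces a feasible point with normal-cone residual at most $\varepsilon$ within
\[
1+\frac{256\,L\,(f(\bx^0)-\underline f)}{p^2\varepsilon^2}
\]
iterations (Theorem~\ref{thm:main}). No convexity, no lower bound on the nonzero components and no condition on the multipliers is assumed.
\item[2.] Under the KL property we prove that the whole sequence converges, with the rates usually associated with exact projections (Theorem~\ref{thm:KL}). The support need not stabilize.
\item[3.] We disprove~\cite[Theorem~4.9]{WYJ} as stated (Theorem~\ref{thm:counter}). For the unmodified IR1B we prove convergence of the whole sequence for tame objectives (Theorem~\ref{thm:orig}), and linear convergence to a stationary point for generic ones (Theorem~\ref{thm:generic}).
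\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|\bx\|_p^p=\sum_i|x_i|^p$ and $t_+=\max\{t,0\}$. Absolute values, maxima, minima and inequalities of vectors are componentwise. The support of $\bx$ is $\Ical(\bx)$, its complement is $\Acal(\bx)$, and $\bx_\Scal$ is the subvector indexed by $\Scal$. The indicator function of a set $E$ is $\iota_E$, and $\partial$ is the limiting subdifferential.

A proper lower semicontinuous function $\Phi$ has the \emph{KL property} at $\bar\bom$ if there is a continuous concave $\varphi:[0,s_0)\to\R_+$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,s_0)$, such that
\begin{equation}\label{eq:KL}
\varphi'\big(\Phi(\bom)-\Phi(\bar\bom)\big)\,\dist(\bm0,\partial\Phi(\bom))\ge1
\end{equation}
whenever $\bom$ is near $\bar\bom$ and $0<\Phi(\bom)-\Phi(\bar\bom)<s_0$. It has \emph{exponent} $\theta$ if $\varphi(s)$ can be taken proportional to $s^{1-\theta}$. We use two known facts.
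\begin{itemize}
\item A proper lower semicontinuous function definable in an o-minimal structure has the KL property at every point of its domain~\cite{ABS,BDLS}.
\item If $\Phi$ is constant on a compact set and has the KL property at each of its points, then a single $\varphi$ works on a neighborhood of that set~\cite[Lemma~6]{BST}. A common exponent is preserved, by a finite covering.
\end{itemize}
We call $f$ \emph{tame} if its restriction to the feasible set and the map $t\mapsto |t|^p$ are definable in one o-minimal structure. Taking the structure $\R_{\mathrm{an},\exp}$~\cite{vdDM} shows that every real-analytic function on $\R^n$ is tame, for every $p$.

\section{Algorithm description}

For $p\in(0,1)$ and $r>0$, consider
\begin{equation}\label{prob}\tag{$\mathscr P$}
\min_{\bx}\ f(\bx)\quad\text{s.t.}\quad \bx\in\Omega:=\{\bx\in\R^n\mid\|\bx\|_p^p\le r\}.
\end{equation}
Throughout, $f:\R^n\to\R$ is continuously differentiable and $\nabla f$ is $L$-Lipschitz on the convex hull of $\Omega$. We fix $\beta>L/2$ and put
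\[
\kappa:=\min\{1,\,2-L/\beta\}>0,\qquad \underline f:=\min_\Omega f,\qquad \sigma(\bx):=r-\|\bx\|_p^p .
\]
Both methods in this paper obtain $\bx^{k+1}$ by projecting $\bz^k:=\bx^k-\nabla f(\bx^k)/\beta$ onto a weighted $\ell_1$ ball. With $\bd^k:=\bx^{k+1}-\bx^k$, the decrease of the quadratic model of $f$ is
\begin{equation}\label{eq:delta}
\begin{aligned}
\delta_k:=-\langle\nabla f(\bx^k),\bd^k\rangle-\tfrac\beta2\|\bd^k\|^2
&=\tfrac\beta2\big(\|\bx^k-\bz^k\|^2-\|\bx^{k+1}-\bz^k\|^2\big)\\
&=\tfrac\beta2\|\bd^k\|^2+\beta\langle\bz^k-\bx^{k+1},\bd^k\rangle .
\end{aligned}
\end{equation}

We first recall IR1B~\cite{WYJ}. Fix $c\in(0,1)$, write $\sigma_k=\sigma(\bx^k)$, and let $\epsilon^k=c\,\big(\sigma_k/(|\Acal(\bx^k)|+1)\big)^{1/p}$. The weights are $w_i^k=p|x_i^k|^{p-1}$ for $i\in\Ical(\bx^k)$ and $w_i^k=p(\epsilon^k)^{p-1}$ for $i\in\Acal(\bx^k)$. The ball is given by
\begin{equation}\label{eq:old}
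\sum_i w_i^k(|x_i|-|x_i^k|)\le\tau_k,\qquad \tau_k:=\sigma_k-|\Acal(\bx^k)|(\epsilon^k)^p\ge(1-c^p)\sigma_k .
\end{equation}
If $\sigma_k=0$, the components in $\Acal(\bx^k)$ are fixed at zero and omitted from the sum.

The new method uses the balls
\[
\Bcal(\bu):=\Big\{\bx\ \Big|\ \bx_{\Acal(\bu)}=\bm0,\ \sum_{i\in\Ical(\bu)}u_i^{p-1}|x_i|\le\|\bu\|_p^p\Big\},\qquad \bu\in\Omega\cap\R^n_+ .
\]
Let $\bv^k:=\max\{|\bx^k|,|\bz^k|\}$. If $\bv^k\in\Omega$, we set $\bu^k=\bv^k$. Otherwise we divide the slack in proportion to the demands $(v_i^k)^p-|x_i^k|^p$:
\begin{equation}\label{eq:u}
(u_i^k)^p=|x_i^k|^p+\sigma_k\,\frac{(v_i^k)^p-|x_i^k|^p}{\|\bv^k\|_p^p-\|\bx^k\|_p^p}.
\end{equation}
The only properties of~\eqref{eq:u} that we use are
\begin{equation}\label{eq:uprop}
|\bx^k|\le\bu^k\le\bv^k\quad\text{and}\quad\|\bu^k\|_p^p=r,
\end{equation}
so any other allocation satisfying~\eqref{eq:uprop} has the same guarantees. We call the method SIR1B and state it as Algorithm~\ref{alg}.

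\begin{algorithm}[htbp]
\caption{Slack-sharing iteratively reweighted $\ell_1$ ball method (SIR1B)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx^0\in\Omega$, $\beta>L/2$ and accuracy $\varepsilon>0$.
\FOR{$k=0,1,\dots$}
\STATE Compute $\bz^k$ and $\bv^k$. Set $\bu^k=\bv^k$ if $\bv^k\in\Omega$, and use~\eqref{eq:u} otherwise.
\STATE Let $\bx^{k+1}$ be the projection of $\bz^k$ onto $\Bcal(\bu^k)$.
\STATE If $\delta_k\le p^2\varepsilon^2/(256\beta)$, return the point $\by^k$ of Lemma~\ref{lem:cert}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

On the boundary of $\Omega$ we have $\bu^k=|\bx^k|$, and the two methods take the same step. Forming $\bu^k$ costs $O(n)$ operations. The point $\by^k$ is computed once, at termination, by sorting and solving monotone scalar equations. It needs no further evaluation of $f$ or $\nabla f$. We assume exact arithmetic, and statements about infinite sequences refer to the methods without a stopping test.

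\section{Convergence analysis}

This section analyzes SIR1B. We begin with the optimality measure and the geometric lemma behind our results. We then establish descent, global convergence with a complexity bound, and convergence of the whole sequence.

\subsection{First-order optimality condition}

By~\cite[Theorem~2.2]{WGWL}, the Fr\'echet and limiting normal cones of $\Omega$ coincide. They equal $\{\bm0\}$ if $\sigma(\bx)>0$, and
\[
\Ncal_\Omega(\bx)=\big\{\bet\ \big|\ \exists\lambda\ge0:\ \eta_i=\lambda p|x_i|^{p-1}\sgn(x_i)\ \text{for all } i\in\Ical(\bx)\big\}\quad\text{if }\sigma(\bx)=0 .
\]
With $F:=f+\iota_\Omega$, we measure optimality by
\[
R(\bx):=\dist\big(-\nabla f(\bx),\Ncal_\Omega(\bx)\big)=\dist(\bm0,\partial F(\bx)).
\]
A point is \emph{stationary} if $R(\bx)=0$. This is the first-order optimality of~\cite{WYJ}.

The residual $R$ jumps when a point leaves the boundary or when a zero component becomes nonzero, so a short step does not make $R(\bx^k)$ small. The next lemma will supply a nearby point where it is small. Its proof is in Appendix~\ref{app}.

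\begin{lemma}\label{lem:key}
Let $\bu,\bgam\in\R^n_+$ with $\|\bu\|_p^p=r$. Put $\rho_i:=\gamma_iu_i^{1-p}$ for $i\in\Ical(\bu)$, $\mu:=\max_i\rho_i$, and
\[
\Gamma:=\max_{\bx\in\Bcal(\bu)}\langle\bgam,\bx-\bu\rangle=\sum_{i\in\Ical(\bu)}(\mu-\rho_i)u_i^p .
\]
There are a set $\Scal\subset\Ical(\bu)$ containing every $i$ with $\rho_i=\mu$, a point $\by\ge\bm0$ with $\Ical(\by)\subset\Scal$ and $\|\by\|_p^p=r$, and a vector $\bet\in\Ncal_\Omega(\by)$ such that
\[
\|\bet-\bgam\|=\|(\by-\bu)_\Scal\|\le\frac{2\sqrt\Gamma}{p},\qquad|\langle\bgam,\by-\bu\rangle|\le\frac{5\Gamma}{p^2}.
\]
\end{lemma}

\subsection{Well-posedness}

The following lemma uses the feasibility and descent arguments of~\cite{WYJ}, for the full range $\beta>L/2$.

\begin{lemma}\label{lem:descent}
Both IR1B and SIR1B are well defined, keep $\bx^k$ in $\Omega$, and satisfy
\[
\tfrac\beta2\|\bd^k\|^2\le\delta_k,\qquad f(\bx^k)-f(\bx^{k+1})\ge\kappa\delta_k .
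\]
Hence $\sum_k\delta_k\le(f(\bx^0)-\underline f)/\kappa$ and $\bd^k\to\bm0$.
\end{lemma}

\begin{proof}
Concavity gives $|t|^p\le(1-p)s^p+ps^{p-1}|t|$ for $s>0$. Taking $s=u_i^k$ and summing shows $\Bcal(\bu^k)\subset\Omega$. Taking $s=|x_i^k|$ or $s=\epsilon^k$ shows that the set~\eqref{eq:old} lies in $\Omega$. Both sets are closed and convex and contain $\bx^k$; note that $\Bcal(\bu^k)$ contains the whole box $[-\bu^k,\bu^k]$. Thus $\langle\bz^k-\bx^{k+1},\bd^k\rangle\ge0$, and~\eqref{eq:delta} gives the first inequality. The second follows from the first and $f(\bx^{k+1})\le f(\bx^k)-\delta_k+\frac{L-\beta}2\|\bd^k\|^2$.
\end{proof}

\subsection{Global convergence and complexity}

We now show that the model decrease of SIR1B controls the residual at a point close to the iterate.

\begin{lemma}\label{lem:cert}
At each iteration of SIR1B there is a point $\by^k\in\Omega$, determined by $\bx^k$, $\bz^k$ and $\bu^k$, such that
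\[
\|\by^k-\bx^k\|\le\frac7p\sqrt{\frac{\delta_k}\beta},\qquad R(\by^k)\le\frac{16}p\sqrt{\beta\delta_k},\qquad|f(\by^k)-f(\bx^k)|\le\frac{54}{p^2}\,\delta_k .
\]
\end{lemma}

\begin{proof}
Drop the index $k$, and write $\bx^+=\bx^{k+1}$ and $\Delta=\delta_k/\beta$. If $\bv\in\Omega$, then $\bx^+=\bz$ and $\|\nabla f(\bx)\|^2=2\beta\delta_k$, so $\by=\bx$ works. Assume therefore that~\eqref{eq:uprop} holds. After reflecting coordinates, which preserves $\Omega$ and $\Bcal(\bu)$, we may assume $\bz\ge\bm0$.

Projection onto a weighted $\ell_1$ ball is a soft thresholding, so $\bm0\le\bx^+\le\bz$. Apply Lemma~\ref{lem:key} to $\bu$ and $\bgam:=\bz-\bx^+$. The projection $\bx^+$ maximizes $\langle\bgam,\cdot\rangle$ over $\Bcal(\bu)$. Hence $\Gamma=\langle\bgam,\bx^+-\bu\rangle$, and $x_i^+=0$ whenever $\rho_i<\mu$. In particular, $x_i^+=y_i=0$ for $i\notin\Scal$. By~\eqref{eq:delta},
\begin{equation}\label{eq:split}
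\Delta=\tfrac12\|\bd\|^2+\Gamma+\langle\bgam,\bu-\bx\rangle,
\end{equation}
and all three terms are nonnegative.

Next we bound $\bu-\bx$. The point $\hat\bx:=\min\{\bu,\bz\}$ is the projection of $\bz$ onto the box $[-\bu,\bu]$. This box contains $\bx$ and lies in $\Bcal(\bu)$, so
\[
\|\hat\bx-\bx\|^2\le\|\bx-\bz\|^2-\|\hat\bx-\bz\|^2\le2\Delta .
\]
If $u_i\le z_i$, then $u_i=\hat x_i$. If $u_i>z_i$, then~\eqref{eq:uprop} forces $u_i=|x_i|$, and $u_i-x_i=2(-x_i)_+\le2|\hat x_i-x_i|$ because $\hat x_i\ge0$. Therefore $\|\bu-\bx\|\le2\sqrt{2\Delta}$. Since $\by-\bx$ agrees with $\bd$ outside $\Scal$,
\[
\|\by-\bx\|\le\|\bd\|+\|\bu-\bx\|+\|(\by-\bu)_\Scal\|\le(3\sqrt2+2)\frac{\sqrt\Delta}p\le\frac{25}4\frac{\sqrt\Delta}p .
\]
Finally, $\nabla f(\bx)=-\beta(\bgam+\bd)$ and $L<2\beta$. It follows that
\[
R(\by)\le\|\nabla f(\by)+\beta\bet\|\le L\|\by-\bx\|+\beta\|\bet-\bgam\|+\beta\|\bd\|\le\Big(\frac{25}2+2+\sqrt2\Big)\frac{\beta\sqrt\Delta}p,
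\]
and, using~\eqref{eq:split} once more,
\begin{align*}
|f(\by)-f(\bx)|&\le\beta\big(|\langle\bgam,\by-\bu\rangle|+\langle\bgam,\bu-\bx\rangle\big)+\beta\|\bd\|\|\by-\bx\|+\beta\|\by-\bx\|^2\\
&\le(5+9+40)\,\beta\Delta/p^2 .\qedhere
\end{align*}
\end{proof}

This leads to our main result.

\begin{theorem}\label{thm:main}
Let SIR1B start from any $\bx^0\in\Omega$ with any $\beta>L/2$.
\begin{enumerate}
\item[(a)] Every cluster point of $\{\bx^k\}$ is stationary for~\eqref{prob}.
\item[(b)] For every $\varepsilon>0$, Algorithm~\ref{alg} stops at an index
\[
k\le\frac{256\,\beta\,(f(\bx^0)-\underline f)}{\kappa\,p^2\varepsilon^2}
\]
and returns a point $\by^k\in\Omega$ with
\[
R(\by^k)\le\varepsilon,\qquad\|\by^k-\bx^k\|\le\frac{\varepsilon}{2\beta},\qquad|f(\by^k)-f(\bx^k)|\le\frac{\varepsilon^2}{4\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:descent} and~\ref{lem:cert}, $\by^k-\bx^k\to\bm0$ and $R(\by^k)\to0$. The limiting normal cone has a closed graph, which gives (a). If the stopping test fails at indices $0,\dots,k-1$, then $k\,p^2\varepsilon^2/(256\beta)\le\sum_j\delta_j\le(f(\bx^0)-\underline f)/\kappa$. When it succeeds, Lemma~\ref{lem:cert} gives the three estimates.
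\end{proof}

\begin{remark}[Optimality]
For $\beta=L$ and fixed $p$, the bound in (b) is optimal up to a constant factor among bounds independent of $n$ and $r$. Carmon, Duchi, Hinder and Sidford~\cite[Theorem~2]{CDHS} show that any algorithm, even a randomized one, needs at least a constant times $LD/\varepsilon^2$ queries to reach $\|\nabla f\|\le\varepsilon$ on a family of functions with $L$-Lipschitz gradient and $f(\bm0)-\inf f\le D$. Each member of their family is a fixed positive multiple of $\|\bx\|^2$ plus a function with a uniformly bounded gradient. So $\langle\nabla f(\bx),\bx\rangle>\varepsilon\|\bx\|$ outside a Euclidean ball common to the family. Choose $r$ so that this ball lies in the interior of $\Omega$. Every $\bet\in\Ncal_\Omega(\bx)$ satisfies $\langle\bet,\bx\rangle\ge0$, so $R>\varepsilon$ on the boundary. Thus $R(\bx)\le\varepsilon$ implies $\|\nabla f(\bx)\|\le\varepsilon$, and their lower bound applies to~\eqref{prob}.
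\end{remark}

\subsection{Convergence of the whole sequence}

The next lemma adapts the KL argument of~\cite{AB,ABS} to the case where a subgradient bound is known only at auxiliary points.

\begin{lemma}\label{lem:KL}
Let $\{\bx^k\}$ be generated by either method. Let $\Phi$ be the sum of a continuous function and the indicator of a compact set. Suppose that there are points $\bom^k$ and $C>0$ with
\[
|\Phi(\bom^k)-f(\bx^k)|\le C\delta_k,\qquad\dist(\bm0,\partial\Phi(\bom^k))\le C\sqrt{\delta_k}.
\]
If $\Phi$ has the KL property at every cluster point of $\{\bom^k\}$, then $\sum_k\|\bd^k\|<\infty$, so $\bx^k$ converges to some $\bx^*$. If it has exponent $\theta\in[\frac12,1)$ at these points, then
\begin{equation}\label{eq:rates}
\|\bx^k-\bx^*\|=\begin{cases}O(\varrho^k)\ \text{for some }\varrho\in(0,1),&\theta=\frac12,\\ O\big(k^{-(1-\theta)/(2\theta-1)}\big),&\theta>\frac12 .\end{cases}
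\end{equation}
\end{lemma}

\begin{proof}
Let $f_\infty=\lim f(\bx^k)$ and $a_k=f(\bx^k)-f_\infty$. We may assume $a_k>0$ for all $k$, since otherwise the iterates are eventually constant. We have $\Phi(\bom^k)\to f_\infty$, so $\Phi=f_\infty$ on the compact cluster set of $\{\bom^k\}$. Let $\varphi$ satisfy~\eqref{eq:KL} near this set. For large $k$, either $a_k\le2C\delta_k$, or $\Phi(\bom^k)-f_\infty\ge a_k/2$. In the latter case $C\varphi'(a_k/2)\sqrt{\delta_k}\ge1$, because $\varphi'$ is nonincreasing. In both cases the concave function $\chi(s):=2\sqrt{2Cs}+2C\varphi(s/2)$ satisfies $\chi'(a_k)\sqrt{\delta_k}\ge1$. By Lemma~\ref{lem:descent},
\[
\chi(a_k)-\chi(a_{k+1})\ge\chi'(a_k)\kappa\delta_k\ge\kappa\sqrt{\delta_k}\ge\kappa\sqrt{\beta/2}\,\|\bd^k\|.
\]
Summing gives $\sum_k\|\bd^k\|<\infty$ and $\|\bx^k-\bx^*\|=O(\chi(a_k))$.

With exponent $\theta$ we have $\chi(s)=O(s^{1-\theta})$ and $\chi'(s)=O(s^{-\theta})$ as $s\downarrow0$. Hence $a_k-a_{k+1}\ge\kappa\delta_k\ge C'a_k^{2\theta}$ for some $C'>0$ and all large $k$. For $\theta=\frac12$ this is geometric decay. For $\theta>\frac12$, convexity of $s^{1-2\theta}$ gives $a_{k+1}^{1-2\theta}-a_k^{1-2\theta}\ge(2\theta-1)C'$, so $a_k=O(k^{-1/(2\theta-1)})$.
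\end{proof}

\begin{theorem}\label{thm:KL}
Suppose that $F=f+\iota_\Omega$ has the KL property at its stationary points, as it does when $f$ is tame. Then the iterates of SIR1B satisfy $\sum_k\|\bx^{k+1}-\bx^k\|<\infty$ and converge to a stationary point $\bx^*$. If $F$ has exponent $\theta\in[\frac12,1)$ at $\bx^*$, then~\eqref{eq:rates} holds.
\end{theorem}

\begin{proof}
The sequences $\{\by^k\}$ and $\{\bx^k\}$ have the same cluster points, and these are stationary by Theorem~\ref{thm:main}. By Lemma~\ref{lem:cert}, we may apply Lemma~\ref{lem:KL} with $\Phi=F$ and $\bom^k=\by^k$.
\end{proof}

\section{The original weighting rule}

In this section we return to IR1B. We show that Theorem~\ref{thm:main}(a) is false for it, and then prove what remains true. A point $\bx^{k+1}$ of the set~\eqref{eq:old} is the projection of $\bz^k$ if and only if there are $\lambda_k\ge0$ and $\xi_i^k\in\partial|x_i^{k+1}|$ such that
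\begin{equation}\label{eq:kkt}
\nabla_if(\bx^k)+\beta d_i^k+\lambda_kw_i^k\xi_i^k=0
\end{equation}
for every component not fixed at zero, and the constraint is active if $\lambda_k>0$.

\subsection{Convergence to a nonstationary point}

In the following example, two components take turns using up the entire linearized slack while both tend to zero. The remaining component keeps the iterates far enough apart for smooth interpolation.

\begin{theorem}\label{thm:counter}
Let $p,c\in(0,1)$ and $r>0$. There are $f\in C^\infty(\R^3)$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and a feasible starting point such that IR1B with $\beta=2>L=\frac32$ gives $(\bx^k,\lambda_k)\to(\bm0,0)$, although $\nabla f(\bm0)=-\be_3:=(0,0,-1)$. In particular, the limit is not stationary.
\end{theorem}

\begin{proof}
We construct the iterates first, numbering them from a large even integer $K$. Write $\bx^k=(2^{-k},a_k,s_k)$, with $a_K=e^{-K^2}$ and $s_K=e^{-K^3}$. For even $k$, prescribe $s_{k+1}=e^{-(k+1)^3}$. For odd $k$, prescribe $a_{k+1}=e^{-(k+1)^2}$. In each case determine the remaining component, say $x_j^{k+1}$, from the linear equation
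\begin{equation}\label{eq:active}
\sum_{i=1}^3p(x_i^k)^{p-1}(x_i^{k+1}-x_i^k)=\sigma(\bx^k).
\end{equation}
Let $\alpha=(1-p)/2$. We claim that, if $K$ is large, then for all $k\ge K$
\begin{equation}\label{eq:size}
e^{-k^2}\le a_k\le e^{-\alpha k^2},\qquad e^{-k^3}\le s_k\le e^{-\alpha k^3}.
\end{equation}
This holds for $k=K$. If it holds for $k$, then $\sigma(\bx^k)>0$ and the two prescribed components decrease. So~\eqref{eq:active} gives $x_j^{k+1}>x_j^k$, which implies the lower bound for $k+1$. Equation~\eqref{eq:active} also gives $p(x_j^k)^{p-1}x_j^{k+1}\le\sigma(\bx^k)+p\|\bx^k\|_p^p\le r$, that is, $x_j^{k+1}\le(r/p)(x_j^k)^{2\alpha}$. Here $x_j^k=a_k=e^{-k^2}$ for even $k$ and $x_j^k=s_k=e^{-k^3}$ for odd $k$. The upper bound for $k+1$ follows when $K$ is large.

All components of $\bx^k$ are positive, so $w_i^k=p(x_i^k)^{p-1}$, $\tau_k=\sigma_k$, and~\eqref{eq:active} says that~\eqref{eq:old} is active at $\bx^{k+1}$. Put $\lambda_k=s_k^{1-p}/p$. Then~\eqref{eq:kkt} with $\beta=2$ is equivalent to $\nabla f(\bx^k)=\bx^k-\be_3+\bh^k$, where
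\[
\bh^k:=\Big(-(2^ks_k)^{1-p},\ \ a_k-2a_{k+1}-(s_k/a_k)^{1-p},\ \ s_k-2s_{k+1}\Big).
\]
By~\eqref{eq:size}, $\|\bh^k\|\le8e^{-\alpha k^2}$ when $K$ is large. Fix $\zeta\in C^\infty(\R^3)$ supported in the unit ball and equal to $1$ near the origin, and define
\[
f(\bx):=\tfrac12\|\bx-\be_3\|^2+\sum_{k\ge K}\langle\bh^k,\bx-\bx^k\rangle\,\zeta\big(2^{k+2}(\bx-\bx^k)\big).
\]
The derivatives of order $m$ of the $k$th term are bounded by $C_m2^{mk}e^{-\alpha k^2}$, with $C_m$ independent of $k$ and $K$. Hence $f\in C^\infty$, and $\|\nabla^2f-I\|\le\frac12$ for large $K$. The $k$th term is supported in the slab $|x_1-2^{-k}|\le2^{-k-2}$. These slabs are disjoint and miss the origin. Therefore $\nabla f(\bx^k)=\bx^k-\be_3+\bh^k$ and $\nabla f(\bm0)=-\be_3$. So IR1B started at $\bx^K$ generates exactly this sequence, and $R(\bm0)=1$.
\end{proof}

Case (ii)(a) in the proof of~\cite[Theorem~4.9]{WYJ} uses that a point feasible for the subproblem at $\bx^*$ can be approximated by points feasible for the subproblems at $\bx^k$. This is the step that fails. In the example the sets~\eqref{eq:old} shrink to $\{\bm0\}$, whereas the set formed at $\bx^*=\bm0$ is a neighborhood of the origin.

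\subsection{Global convergence}

To handle the unbounded weights of IR1B, we use the classical device of squared variables and lift $\Omega$ to the sphere $\mathbb S:=\{(\bq,s)\in\R^{n+1}\mid\|\bq\|^2+s^2=r\}$. Let $X(\bq)_i:=\sgn(q_i)|q_i|^{2/p}$, which is $C^2$ because $2/p>2$, and put
\[
G(\bq,s):=f(X(\bq))+\iota_{\mathbb S}(\bq,s),\qquad\bom(\bx):=\Big(\big(\sgn(x_i)|x_i|^{p/2}\big)_{i=1}^n,\ \sqrt{\sigma(\bx)}\Big).
\]
Then $G(\bom(\bx))=f(\bx)$ on $\Omega$. The vector $2\lambda\bom(\bx)$ is normal to $\mathbb S$ for every $\lambda\in\R$, so the chain rule gives $\dist(\bm0,\partial G(\bom(\bx)))^2\le E(\bx,\lambda)$, where
\begin{equation}\label{eq:E}
E(\bx,\lambda):=\frac4{p^2}\sum_{i\in\Ical(\bx)}|x_i|^{2-p}\big(\nabla_if(\bx)+\lambda p|x_i|^{p-1}\sgn(x_i)\big)^2+4\lambda^2\sigma(\bx).
\end{equation}

\begin{lemma}\label{lem:lift}
For IR1B, the multipliers $\lambda_k$ are bounded and $E(\bx^k,\lambda_k)\le C\delta_k$ for a constant $C$.
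\end{lemma}

\begin{proof}
By~\eqref{eq:kkt}, $\lambda_k\sum_iw_i^k|x_i^{k+1}|=\beta\langle\bz^k-\bx^{k+1},\bx^{k+1}\rangle$, which is bounded. If $\lambda_k>0$, then $\sum_iw_i^k|x_i^{k+1}|=p\|\bx^k\|_p^p+\tau_k\ge\min\{p,1-c^p\}\,r$. So $\{\lambda_k\}$ is bounded.

For $i\in\Ical(\bx^k)$ put $\pi_i:=1-\xi_i^k\sgn(x_i^k)\in[0,2]$. From~\eqref{eq:delta} and~\eqref{eq:kkt},
\begin{equation}\label{eq:gap}
\delta_k\ge\lambda_k\sum_iw_i^k\big(|x_i^{k+1}|-\xi_i^kx_i^k\big)=\lambda_k\tau_k+\lambda_kp\sum_{i\in\Ical(\bx^k)}|x_i^k|^p\pi_i .
\end{equation}
At $(\bx^k,\lambda_k)$, the bracket in~\eqref{eq:E} equals $-\beta d_i^k+\lambda_kp|x_i^k|^{p-1}\sgn(x_i^k)\pi_i$. Since $\pi_i^2\le2\pi_i$,
\[
E(\bx^k,\lambda_k)\le\frac{8\beta^2}{p^2}\,r^{(2-p)/p}\|\bd^k\|^2+16\lambda_k^2\sum_{i\in\Ical(\bx^k)}|x_i^k|^p\pi_i+4\lambda_k^2\sigma_k .
\]
Each term is at most a constant times $\delta_k$, by Lemma~\ref{lem:descent}, \eqref{eq:gap} and $\tau_k\ge(1-c^p)\sigma_k$.
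\end{proof}

\begin{theorem}\label{thm:orig}
Let $\{\bx^k\}$ be generated by IR1B with $\beta>L/2$.
\begin{enumerate}
\item[(a)] Every cluster point on the boundary of $\Omega$ is stationary. Every interior cluster point $\bx^*$ satisfies $\nabla_if(\bx^*)=0$ for $i\in\Ical(\bx^*)$.
\item[(b)] If $f$ is tame, then $\sum_k\|\bx^{k+1}-\bx^k\|<\infty$.
\item[(c)] If $\bx^k$ converges to a nonstationary point $\bx^*$, then $\sigma(\bx^*)>0$ and $x_j^*=\nabla_jf(\bx^*)=0$ for some $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Pass to a subsequence with $(\bx^k,\lambda_k)\to(\bx^*,\lambda^*)$. Since $E(\bx^k,\lambda_k)\to0$, we get $\lambda^*\sigma(\bx^*)=0$ and $\nabla_if(\bx^*)+\lambda^*p|x_i^*|^{p-1}\sgn(x_i^*)=0$ for $i\in\Ical(\bx^*)$.

(b) The function $G$ is definable. Apply Lemma~\ref{lem:KL} with $\Phi=G$ and $\bom^k=\bom(\bx^k)$.

(c) By (a), $\sigma(\bx^*)>0$ and $\Acal:=\Acal(\bx^*)\ne\emptyset$. Thus $\tau_k$ and $\epsilon^k$ are eventually bounded away from zero, and $\lambda_k\to0$ by~\eqref{eq:gap}. Suppose that $\nabla_if(\bx^*)\ne0$ for all $i\in\Acal$. Then~\eqref{eq:kkt} gives
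\[
\lambda_kw_i^k|\xi_i^k|\to|\nabla_if(\bx^*)|>0,\qquad i\in\Acal .
\]
Hence $\lambda_k>0$ for large $k$ and $w_i^k\to\infty$. The weights of zero components are bounded, so $x_i^k\ne0$ for all large $k$, and then $|\xi_i^k|=1$. Consequently the ratios $w_i^k/w_j^k$ with $i,j\in\Acal$ are bounded. With $m_k:=\max_{i\in\Acal}|x_i^k|>0$, this means $w_i^k=O(m_k^{p-1})$ for $i\in\Acal$.

The constraint~\eqref{eq:old} is active, and its terms with $i\notin\Acal$ tend to zero. So $\sum_{i\in\Acal}w_i^k|x_i^{k+1}|$ is bounded away from zero. It follows that $m_{k+1}\ge C'm_k^{1-p}>m_k$ for some $C'>0$ and all large $k$. This contradicts $m_k\to0$.
\end{proof}

\subsection{Linear convergence for generic objectives}

The degeneracy in Theorem~\ref{thm:orig}(c) disappears under almost every linear perturbation. We show this by the standard use of Sard's theorem, as in~\cite{SR}, and obtain a rate at the same time.

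\begin{theorem}\label{thm:generic}
Let $f\in C^2(\R^n)$. For Lebesgue-almost every $\bg\in\R^n$, the following holds for the objective $f_{\bg}:=f+\langle\bg,\cdot\rangle$. For every $\bx^0\in\Omega$, $\beta>L/2$ and $c\in(0,1)$, each of IR1B and SIR1B converges R-linearly to a stationary point.
\end{theorem}

\begin{proof}
Partition $\Omega$ into finitely many smooth manifolds $M$ according to $\sgn(\bx)$ and whether $\sigma(\bx)=0$. The normal space of $M$ at $\bx$ consists of the vectors $\bet$ with $\eta_i=\lambda p|x_i|^{p-1}\sgn(x_i)$ on $\Ical(\bx)$. Here $\lambda\in\R$ for a boundary piece and $\lambda=0$ for an interior piece. The map $(\bx,\bet)\mapsto-\nabla f(\bx)-\bet$ is $C^1$ from the $n$-dimensional normal bundle of $M$ to $\R^n$. The preimages of $\bg$ correspond to the critical points of $f_{\bg}|_M$, and the regular preimages to the nondegenerate ones. The critical values form a null set by Sard's theorem, and so does the image of any $(n-1)$-dimensional submanifold. Hence, for almost every $\bg$ and every critical point $\bx$ of any $f_{\bg}|_M$:
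\begin{enumerate}
\item[(i)] $\bx$ is nondegenerate;
\item[(ii)] if $M$ is a boundary piece, the multiplier $\lambda$ is nonzero;
\item[(iii)] if $M$ is an interior piece, $\nabla_jf_{\bg}(\bx)\ne0$ for all $j\in\Acal(\bx)$.
\end{enumerate}
Fix such a $\bg$ and rename $f_{\bg}$ as $f$. By (i), these critical points form a countable set. By Theorems~\ref{thm:main}(a) and~\ref{thm:orig}(a), it contains all cluster points of either method. The cluster set is connected, because $\{\bx^k\}$ is bounded and $\bd^k\to\bm0$. It is therefore a single point $\bx^*$. This point is stationary, by Theorem~\ref{thm:main}(a) for SIR1B and by (iii) and Theorem~\ref{thm:orig}(c) for IR1B.

We claim that $\bom^*:=\bom(\bx^*)$ is a nondegenerate critical point of $G$ on $\mathbb S$. If $\sigma(\bx^*)>0$, then $\nabla f(\bx^*)=\bm0$, and (iii) gives $\Acal(\bx^*)=\emptyset$. So $\bom$ is a local diffeomorphism and the claim follows from (i). If $\sigma(\bx^*)=0$, the multiplier $\lambda^*$ is positive by (ii). The first two derivatives of $\sgn(t)|t|^{2/p}$ vanish at $t=0$. Hence the Hessian of $f(X(\bq))+\lambda^*(\|\bq\|^2+s^2)$ on the tangent space of $\mathbb S$ at $\bom^*$ has two diagonal blocks. The block of the variables $(\bq_{\Acal(\bx^*)},s)$ is $2\lambda^*I$. The other is the Hessian of $f|_M$ transported by the diffeomorphism $\bom|_M$, and it is nonsingular by (i). This proves the claim.

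Near $\bom^*$ on $\mathbb S$ we thus have $|G(\bom)-G(\bom^*)|\le C\|\bom-\bom^*\|^2$ and $\dist(\bm0,\partial G(\bom))\ge\|\bom-\bom^*\|/C$ for some $C$. So $G$ has exponent $\frac12$ at $\bom^*$. For IR1B, apply Lemmas~\ref{lem:lift} and~\ref{lem:KL} with $\bom^k=\bom(\bx^k)$. For SIR1B, take $\bom^k=\bom(\by^k)$. Using in~\eqref{eq:E} the multiplier that attains $R(\by^k)$, which is zero at interior points, gives $\dist(\bm0,\partial G(\bom^k))=O(R(\by^k))$. Lemmas~\ref{lem:cert} and~\ref{lem:KL} finish the proof.
\end{proof}

\section{Conclusions}

Projections onto weighted $\ell_1$ balls suffice to reach first-order stationarity on the nonconvex $\ell_p$ ball at the optimal rate $\varepsilon^{-2}$, uniformly in the dimension and the radius, once the slack is shared among the growing components. The resulting method also converges as a whole sequence for every tame objective. The original weights of IR1B can lead to a nonstationary limit, but they give linear convergence to a stationary point for generic objectives. All of these results concern first-order stationarity, which does not imply local minimality. We leave open the best dependence on $p$, and whether IR1B with $\beta>L$ can have a nonstationary limit for a tame objective.

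\appendix
\section{Appendix: Proof of Lemma~\ref{lem:key}: Constructing an exact normal}\label{app}

We set to zero some components with small $\rho_i$ and move the others along curves indexed by a common multiplier, until the point returns to the boundary. The main task is to choose how many components to remove.

\begin{proof}
If $\mu=0$, take $\Scal=\Ical(\bu)$, $\by=\bu$ and $\bet=\bgam$. Assume $\mu>0$, and relabel so that $\Ical(\bu)=\{1,\dots,m\}$ and $\rho_1\le\dots\le\rho_m=\mu$. Put
\[
b_i:=\mu-\rho_i,\qquad D_j:=\sum_{i\le j}u_i^p,\qquad J:=|\{i\mid\rho_i<p\mu\}|<m .
\]
Since $b_i$ is nonnegative and nonincreasing in $i$,
\begin{equation}\label{eq:markov}
b_jD_j\le\Gamma,\qquad j=1,\dots,m .
\end{equation}

\emph{Step 1: the curves.} For $i\le m$, the function $\psi_i(t):=t^{1-p}(t-u_i+\gamma_i)$ is a continuous increasing bijection from $[(u_i-\gamma_i)_+,\infty)$ onto $[0,\infty)$, and $\psi_i(u_i)=\rho_i$. Let $Y_i$ be its inverse and put
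\[
e_i(\nu):=Y_i(\nu)^p-u_i^p,\qquad H_j(\nu):=\sum_{i=j+1}^me_i(\nu).
\]
Each $e_i$ is continuous, strictly increasing and unbounded, and vanishes at $\rho_i\in[0,\mu]$. So for $0\le j\le J$ there is a unique $\nu_j\ge0$ with $H_j(\nu_j)=D_j$. Moreover $\nu_0\le\mu$, since $H_0(\mu)\ge0=D_0$.

We need the growth estimate
\begin{equation}\label{eq:growth}
e_i(\mu)-e_i(\mu-b)\le\frac2p\big(e_i(\mu+3b)-e_i(\mu)\big),\qquad0\le b\le\mu .
\end{equation}
To prove it, let $t_0=Y_i(\mu-b)$, $t_1=Y_i(\mu)>0$, $h=t_1-t_0$, $t_2=t_1+h$ and $l=t_0-u_i+\gamma_i\ge0$. Then
\begin{align*}
b=\psi_i(t_1)-\psi_i(t_0)&=t_1^{1-p}h+(t_1^{1-p}-t_0^{1-p})\,l,\\
\psi_i(t_2)-\psi_i(t_1)&=t_1^{1-p}h+(t_2^{1-p}-t_1^{1-p})(l+2h).
\end{align*}
By concavity, $t_2^{1-p}-t_1^{1-p}\le t_1^{1-p}-t_0^{1-p}$. So the second line is at most $b+2t_1^{1-p}h\le3b$, which means $Y_i(\mu+3b)\ge t_2$. Since $t_2\le2t_1$ and $t_0^p\ge t_1^{p-1}t_0$,
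\[
t_2^p-t_1^p\ge p(2t_1)^{p-1}h\ge\tfrac p2\,t_1^{p-1}h\ge\tfrac p2\,(t_1^p-t_0^p).
\]
This proves~\eqref{eq:growth}.

\emph{Step 2: the number of removed components.} Define
\[
P_j:=(\nu_j-\mu)_+D_j,\qquad Q_j:=\sum_{i=j+1}^mb_ie_i(\nu_j).
\]
We show that some index $j\in\{0,\dots,J\}$ satisfies
\begin{equation}\label{eq:good}
P_j\le3\Gamma\quad\text{and}\quad P_j+Q_j\le4\Gamma/p .
\end{equation}

Case (i): $\nu_J\le\mu$. Then $P_J=0$. For $i>J$, the number $t=Y_i(\mu)$ is at least $u_i$, so $\mu\ge t^{1-p}\gamma_i=\rho_i(t/u_i)^{1-p}\ge p\mu\,(t/u_i)^{1-p}$. Hence $t^p\le p^{-p/(1-p)}u_i^p\le3u_i^p$, where we used $p\ln(1/p)\le1-p$. Thus $e_i(\nu_J)\le e_i(\mu)\le2u_i^p$ and $Q_J\le2\Gamma$. So $J$ satisfies~\eqref{eq:good}.

If $\nu_J>\mu$, choose $j\in\{1,\dots,J\}$ with $\nu_{j-1}\le\mu<\nu_j$. Two cases remain.

Case (ii): $\nu_j\le\mu+3b_j$. Then $P_j\le3b_jD_j$. All $e_i(\nu_j)$ are nonnegative, so $Q_j\le b_jH_j(\nu_j)=b_jD_j$. By~\eqref{eq:markov}, $j$ satisfies~\eqref{eq:good}.

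Case (iii): $\nu_j>\mu+3b_j$. Then $0\le H_j(\mu)\le H_j(\mu+3b_j)<D_j$. Summing~\eqref{eq:growth} over $i>j$ with $b=b_j$ gives $H_j(\rho_j)\ge-2D_j/p$. If $\nu_{j-1}>\rho_j$, it follows that
\[
e_j(\nu_{j-1})=D_{j-1}-H_j(\nu_{j-1})\le(1+2/p)D_j .
\]
If $\nu_{j-1}\le\rho_j$, the same bound holds because $e_j(\nu_{j-1})\le0$. For $i>j$ we have $b_ie_i(\nu_{j-1})\le b_ie_i(\mu)\le b_je_i(\mu)$. Therefore
\[
Q_{j-1}\le b_j(1+2/p)D_j+b_jH_j(\mu)\le(2+2/p)\Gamma\le4\Gamma/p .
\]
As $P_{j-1}=0$, the index $j-1$ satisfies~\eqref{eq:good}.

\emph{Step 3: the estimates.} Fix $j$ satisfying~\eqref{eq:good}, and let $\nu=\nu_j$ and $\Scal=\{j+1,\dots,m\}$. Since $j\le J$, the set $\Scal$ contains every $i$ with $\rho_i=\mu$. Define
\[
y_i=Y_i(\nu),\quad\eta_i=\gamma_i+y_i-u_i\quad(i\in\Scal),\qquad y_i=0,\quad\eta_i=\gamma_i\quad(i\notin\Scal).
\]
Then $\|\bet-\bgam\|=\|(\by-\bu)_\Scal\|$, and $H_j(\nu)=D_j$ says that $\|\by\|_p^p=r$. If $y_i>0$, then $\psi_i(y_i)=\nu$ reads $\eta_i=\nu y_i^{p-1}$. Hence $\bet\in\Ncal_\Omega(\by)$.

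For $i\in\Scal$, the tangent inequalities for $t^p$ at $y_i$ and at $u_i$ give
\begin{equation}\label{eq:tangent}
p(y_i-u_i)^2+p\gamma_i(y_i-u_i)=p\eta_i(y_i-u_i)\le\nu e_i(\nu),\qquad p\gamma_i(y_i-u_i)\ge\rho_ie_i(\nu).
\end{equation}
The first inequality also holds if $y_i=0$, because then $\nu=0$ and $\eta_i\ge0$. Subtracting the second from the first and summing over $\Scal$, we obtain
\[
p\|(\by-\bu)_\Scal\|^2\le\sum_{i\in\Scal}(\nu-\rho_i)e_i(\nu)=(\nu-\mu)D_j+Q_j\le4\Gamma/p ,
\]
which is the first estimate of the lemma.

For the second, write $\langle\bgam,\by-\bu\rangle=\sum_{i\in\Scal}\gamma_i(y_i-u_i)-\sum_{i\le j}\rho_iu_i^p$. For $i\le j$ we have $\rho_i<p\mu$, and therefore $\mu-p\rho_i\le(1+p)b_i$. The first inequality in~\eqref{eq:tangent} now yields
\[
p\langle\bgam,\by-\bu\rangle\le\nu D_j-p\sum_{i\le j}\rho_iu_i^p\le P_j+\sum_{i\le j}(\mu-p\rho_i)u_i^p\le5\Gamma ,
\]
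and the second yields
\[
p\langle\bgam,\by-\bu\rangle\ge(\mu D_j-Q_j)-p\mu D_j\ge-Q_j\ge-4\Gamma/p .
\]
Together they give $|\langle\bgam,\by-\bu\rangle|\le5\Gamma/p^2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, 2018.

\bibitem{BR} S.~Bahmani and B.~Raj, ``A unifying analysis of projected gradient descent for $\ell_p$-constrained least squares,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~34, 2013.

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol.~137, 2013.

\bibitem{WLX} J.-H. Won, K.~Lange, and J.~Xu, ``A unified analysis of convex and non-convex $\ell_p$-ball projection problems,'' arXiv:2203.00564, 2022.

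\bibitem{YWW} X.~Yang, J.~Wang, and H.~Wang, ``Towards an efficient approach for the nonconvex $\ell_p$ ball projection: algorithm and analysis,'' \emph{J. Mach. Learn. Res.}, vol.~23, no.~101, 2022.

\bibitem{WYJ} H.~Wang, X.~Yang, and W.~Jiang, ``An iteratively reweighted method for sparse optimization on nonconvex $\ell_p$ ball,'' arXiv:2104.02912, 2021.

\bibitem{WYD} H.~Wang, X.~Yang, and X.~Deng, ``A hybrid first-order method for nonconvex $\ell_p$-ball constrained optimization,'' arXiv:2104.04400, 2021. Our comparison refers to this version; the work was later revised as ``Minimization over the nonconvex sparsity constraint using a hybrid first-order method.''

\bibitem{BP} J.~Bolte and E.~Pauwels, ``Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs,'' \emph{Math. Oper. Res.}, vol.~41, 2016.

\bibitem{WZZ} N.~Wang, J.~Zhang, and S.~Zhang, ``Complexity analysis of convex majorization schemes for nonconvex constrained optimization,'' arXiv:2506.08506, 2025.

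\bibitem{BrR} A.~Br{\o}ndsted and R.~T. Rockafellar, ``On the subdifferentiability of convex functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~16, 1965.

\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol.~18, 2007.

\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol.~146, 2014.

\bibitem{vdDM} L.~van~den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, 1996.

\bibitem{WGWL} H.~Wang, Y.~Gao, J.~Wang, and H.~Liu, ``Constrained optimization involving nonconvex $\ell_p$ norms: optimality conditions, algorithm and convergence,'' arXiv:2110.14127, 2021.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.

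\bibitem{AB} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol.~116, 2009.

\bibitem{SR} J.~E. Spingarn and R.~T. Rockafellar, ``The generic nature of optimality conditions in nonlinear programming,'' \emph{Math. Oper. Res.}, vol.~4, 1979.

\end{thebibliography}

\end{document}
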